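\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}

\title{Two Gradient Moments Explain Sequential Feature Linearization:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Labels tend to become easier to predict linearly as data move through a trained network.
Cha, Beaglehole, Radhakrishnan and Lee account for this with a lower bound on the alignment between pre-activations and labels, which holds to leading order under the Neural Feature Ansatz and increases with depth.
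We give a short proof of their theorem.
One application of Jensen's inequality reduces it to estimating a second moment, which follows from Pythagoras' theorem for activations of degree greater than one and from Euler's identity for piecewise linear activations.
We recover the original bound in the first case and improve it by a factor of at least the sample size in the second.
Our statement is an exact inequality in which each approximation of the original appears as an explicit term.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Two observations about trained networks motivate this paper.
Linear classifiers fitted to hidden features become more accurate with depth~\cite{alain}.
Also, the Gram matrix of a layer's weights is often nearly proportional to the average outer product of the network's gradients at that layer, a relation known as the \textit{Neural Feature Ansatz} (NFA)~\cite{nfa}.

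Cha et al.~\cite{cha} connect these observations in their Theorem~4, the sequential linearization result named in their title.
Let $W_l$ and $H_l$ be the weights and training features at layer $l$ of an $L$-layer network with an $m$-homogeneous activation, and let $Y\in\R^N$ be the labels.
If the network interpolates, satisfies the NFA, and has $\|W_lH_l\|_F^2\ge C_0>0$, they obtain
\begin{equation}
\label{eq:original}
\|W_lH_lY\|^2\gtrsim
\begin{cases}
C_0\|Y\|^2/\Phi_l & \text{if } m>1 \text{ and } \sum_i y_i=0,\\
C_0\|Y\|^4/\Psi_l & \text{if } m=1.
\end{cases}
\end{equation}
Their proof supplies the denominators
\[
\Phi_l=1+(m^{L-l}-1)^2,
\qquad
\Psi_l=N\big(\|Y\|_1+2NM_lB\delta\big)^2,
\]
where $M_l$ counts the linear regions of the remaining subnetwork, $B$ bounds the features, and $\delta$ bounds the gradient jumps.
By their convention, $\gtrsim$ absorbs the errors of the NFA, of interpolation, and of first-order Taylor expansion between training points.
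The proof expands triple sums, solves for the NFA constant in each case, and for $m=1$ integrates the gradient across linear regions.

How much of this computation is needed?
Pick a training index $k$ uniformly, let $v_k$ be the gradient of the output with respect to the $k$-th feature vector, and put $a_k=H_l^\top v_k$.
Under the exact NFA,
\begin{equation}
\label{eq:idea}
\frac{\|W_lH_lY\|^2}{\|W_lH_l\|_F^2}
=\frac{\E\langle a_k,Y\rangle^2}{\E\|a_k\|^2}
\ge\frac{\langle \E a_k,Y\rangle^2}{\E\|a_k\|^2}.
\end{equation}
The NFA constant cancels, and only the mean and the second moment of $a_k$ remain.
To leading order the mean is $Y$ at every layer, so the dependence on depth lies in the second moment.
We develop this observation as follows:
\begin{itemize}
\item Section~\ref{sec:bridge}: We express the approximations behind \eqref{eq:original} in terms of the vectors $a_k$.
\item Section~\ref{sec:main}: We prove both cases of \eqref{eq:original} with explicit errors, using no auxiliary lemma.
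\item Section~\ref{sec:other}: We bound the quality of a linear probe directly, and give short proofs of Theorems~2 and~3 of~\cite{cha}. The main proof does not depend on this section.
\end{itemize}

\section{Tangent Profiles as a Bridge}
\label{sec:bridge}

\paragraph{Settings}
The network is $f(x)=w^\top h^{(L)}$, with $h^{(0)}=x$ and $h^{(l+1)}=\sigma(W_lh^{(l)})\in\R^{d_{l+1}}$.
The activation acts coordinatewise and satisfies $\sigma(\alpha t)=\alpha^m\sigma(t)$ for $\alpha>0$, where $m\ge1$.
We write $Y=(y_i)_{i\le N}\ne0$ for the labels and $F=(f(x_i))_{i\le N}$ for the outputs, so exact interpolation means $F=Y$.
Unmarked norms are Euclidean, $\one$ is the all-ones vector, and $\E$ is the average over $k\in\{1,\dots,N\}$.

Fix a layer $0\le l<L$, and abbreviate $W=W_l$ and $H=H_l=[h_1,\dots,h_N]$.
The quantity to be bounded is the \textit{surrogate}
\[
\cS_l=\|WHY\|^2,
\]
denoted $\cS(G^l_{\mathrm{id}})$ in~\cite{cha}.
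The subnetwork $f_l:h^{(l)}\mapsto f(x)$ is positively homogeneous of degree $p=m^{L-l}$.
We assume that the gradients $v_k=\nabla f_l(h_k)$ appearing in the NFA exist.
Differentiating $f_l(\alpha h_k)=\alpha^pF_k$ at $\alpha=1$ gives Euler's identity, $\langle v_k,h_k\rangle=pF_k$.

\begin{definition}
The \textbf{tangent profile} of sample $k$ is $a_k=H^\top v_k\in\R^N$.
Its \textbf{linearization error} $\varepsilon_k\in\R^N$ is defined by
\begin{equation}
\label{eq:profile}
a_k=Y+(p-1)y_k\one-\varepsilon_k.
\end{equation}
The relative signed mean and the relative root mean square of these errors are
\[
\tau_l=\frac{\E\langle\varepsilon_k,Y\rangle}{\|Y\|^2},
\qquad
\rho_l=\frac{(\E\|\varepsilon_k\|^2)^{1/2}}{\|Y\|}.
\]
\end{definition}

To see what $\varepsilon_k$ measures, let $R_{k,i}=F_i-F_k-\langle v_k,h_i-h_k\rangle$ be the Taylor remainder from $h_k$ to $h_i$.
Euler's identity gives
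\[
\varepsilon_{k,i}=R_{k,i}+(y_i-F_i)+(p-1)(y_k-F_k).
\]
The Taylor and interpolation approximations of~\cite{cha} therefore amount to replacing $\varepsilon_k$ by $0$.

\paragraph{The Ansatz}
The NFA reads $W^\top W\approx C_l\,\E[v_kv_k^\top]$ for some $C_l>0$.
Multiplying by $H^\top$ and $H$ gives $(WH)^\top WH\approx C_l\,\E[a_ka_k^\top]$.
Like the original proof, we use only the quadratic form of this relation at $Y$ and its trace.
We say that the NFA holds with \textit{relative error} $\eta\in[0,1)$ if
\begin{equation}
\label{eq:nfa}
\cS_l\ge(1-\eta)\,C_l\,\E\langle a_k,Y\rangle^2,
\qquad
\|WH\|_F^2\le(1+\eta)\,C_l\,\E\|a_k\|^2.
\end{equation}
The exact NFA gives equality in both with $\eta=0$.

\paragraph{Linear Regions}
If $m=1$, then $\sigma$ is linear on each half-line, so $f_l$ is continuous and piecewise linear.
As in~\cite{cha}, let $B,\delta>0$ bound, at all layers, the norms $\|h_i\|$ and the norm of the gradient difference between adjacent linear regions.
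Let $M_l$ be the number of linear regions of $f_l$, or any upper bound on it.
Counting sign patterns of the remaining neurons shows that $M_l=2^{d_{l+1}+\dots+d_L}$ is always allowed.

\section{Two Moments Give Sequential Linearization}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Suppose that $\|W_lH_l\|_F^2\ge C_0>0$ and that the NFA holds with relative error $\eta$.
Put $\theta_l=\frac{1-\eta}{1+\eta}(1-\tau_l)^2$.
Then
\[
\cS_l\ge
\begin{cases}
\theta_l\,C_0\|Y\|^2\big/\big(\sqrt{\Phi_l}+\rho_l\big)^2 & \text{if } m>1 \text{ and } \sum_i y_i=0,\\[3pt]
\theta_l\,C_0\|Y\|^4\big/\Psi_l^* & \text{if } m=1,
\end{cases}
\]
where
\[
\Phi_l=1+(m^{L-l}-1)^2,
\qquad
\Psi_l^*=\big(\|F\|+\sqrt N\,(M_l-1)B\delta\big)^2.
\]
For $m>1$, $\Phi_l^{-1}$ increases with $l$.
For $m=1$, $(\Psi_l^*)^{-1}$ increases with $l$ whenever $M_l$ decreases, as it does for the choice $M_l=2^{d_{l+1}+\dots+d_L}$.
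\end{theorem}

\begin{proof}
In both cases $(p-1)\langle\one,Y\rangle=0$, so \eqref{eq:profile} gives $\E\langle a_k,Y\rangle=(1-\tau_l)\|Y\|^2$.
By \eqref{eq:nfa} and Jensen's inequality,
\begin{equation}
\label{eq:key}
\cS_l
\ge C_0\,\frac{\cS_l}{\|WH\|_F^2}
\ge C_0\,\frac{1-\eta}{1+\eta}\,\frac{\E\langle a_k,Y\rangle^2}{\E\|a_k\|^2}
\ge\frac{\theta_l\,C_0\|Y\|^4}{\E\|a_k\|^2}.
\end{equation}
The last denominator is positive by \eqref{eq:nfa}, and it remains to bound it from above.

\textbf{Case 1 ($m>1$).}
Since $Y\perp\one$ and $N\,\E y_k^2=\|Y\|^2$, Pythagoras' theorem gives $\E\|Y+(p-1)y_k\one\|^2=\Phi_l\|Y\|^2$.
The triangle inequality in $L^2$, applied to \eqref{eq:profile}, yields $\E\|a_k\|^2\le(\sqrt{\Phi_l}+\rho_l)^2\|Y\|^2$.

\textbf{Case 2 ($m=1$).}
Any two linear regions are joined by a chain of adjacent regions, for example those met by a generic segment.
A shortest chain has at most $M_l-1$ steps, so $\|v_k-v_i\|\le(M_l-1)\delta$.
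Euler's identity at $h_i$ now gives
\begin{equation}
\label{eq:euler}
|a_{k,i}-F_i|=|\langle v_k-v_i,h_i\rangle|\le(M_l-1)B\delta.
\end{equation}
Hence $\|a_k\|^2\le\Psi_l^*$ for every $k$.

Monotonicity follows from the formulas, because $F$, $B$ and $\delta$ do not depend on $l$.
\end{proof}

\paragraph{Recovering the Original Statement}
For $m>1$, the argument of~\cite{cha} neglects the NFA error and replaces $\varepsilon_k$ by $0$ in both the surrogate and the trace.
With $\eta$, $\tau_l$ and $\rho_l$ neglected accordingly, Theorem~\ref{thm:main} is the first line of \eqref{eq:original}, with the same $\Phi_l$.

For $m=1$, that argument again neglects the NFA error and drops $\varepsilon_k$ from the surrogate, but it bounds the Taylor remainders in the trace.
The corresponding step here is to replace $\theta_l$ by $1$.
For $F=Y$ and the same $M_l$, $B$ and $\delta$,
\[
\Psi_l^*\le\big(\|Y\|_1+2NM_lB\delta\big)^2=\Psi_l/N,
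\]
so we obtain the second line of \eqref{eq:original} with an extra factor $N$.
In this case the $N^2$ linearization errors need not be small individually, since only their signed mean $\tau_l$ enters.

Appendix~\ref{app:limits} shows that some Taylor error term is unavoidable.
It also explains why we allow $M_l$ to be an upper bound: the exact region count need not decrease with $l$.

\paragraph{Where the Proof Gets Shorter}
Two steps replace most of the work in~\cite[Appendix~C.6]{cha}.
First, we average before squaring.
The numerator then comes from a linear function of $a_k$, so no triple sum has to be expanded, and \eqref{eq:key} serves both cases.
Second, for $m=1$ we apply Euler's identity at the evaluation point $h_i$, whereas \cite{cha} applies it at the expansion point $h_k$.
This turns the Taylor remainder into the single inner product in \eqref{eq:euler}.
The line integral, its subdivision at region boundaries, and the exchange of sums in their Lemma~4 are no longer needed.

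\section{Link to Other Results on Target Linearity}
\label{sec:other}

The surrogate stands in for the \textit{Target Linearity} of~\cite{cha},
\[
\cT_\lambda(H,Y)=1-\frac{\|Y-H^\top\beta_\lambda\|^2}{e_0},
\qquad
\beta_\lambda\in\arg\min_\beta\ \|Y-H^\top\beta\|^2+\lambda\|\beta\|^2.
\]
Here $\lambda\ge0$, and $e_0=\|Y-(\E y_k)\one\|^2$ is assumed positive.
Put $e_1=\|Y\|^2$.
The three propositions below are proved in Appendix~\ref{app:proofs}.

\paragraph{The Mean Gradient as a Linear Probe}
The first moment used in \eqref{eq:key} already bounds Target Linearity, without the NFA or the constant $C_0$.

\begin{proposition}
\label{prop:probe}
If $m=1$ or $\sum_iy_i=0$, then $\cT_0(H_l,Y)\ge1-\rho_l^2e_1/e_0$.
If $m=1$ and $F=Y$, then
\[
\cT_0(H_l,Y)\ge1-N(M_l-1)^2B^2\delta^2/e_0.
\]
\end{proposition}

The second bound involves no approximation and increases as $M_l$ decreases.
The first shows that a small $\rho_l$ is a strong assumption, since it forces the labels to be nearly linear in the features.

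\paragraph{From the Surrogate to Target Linearity}
Theorem~2 of~\cite{cha} asserts $\cT_\lambda\ge1-C/\cS_l$ and is proved there with the Woodbury identity and the Kantorovich inequality.
It is enough to evaluate the ridge objective at one multiple of $HY$.

\begin{proposition}
\label{prop:ridge}
Let $\|W\|_{\mathrm{op}}\le c_0$, $\|H\|_{\mathrm{op}}\le c_1$ and $\cS_l>0$, and put $\kappa=c_0^2(c_1^2+\lambda)$.
Then
\[
\cT_\lambda(H,Y)\ \ge\ 1-\frac{e_1-\cS_l/\kappa}{e_0}\ \ge\ 1-\frac{\kappa e_1^2}{4e_0}\,\cS_l^{-1}.
\]
\end{proposition}

The hypothesis $\|H\|_F\le c_1$ of~\cite{cha} implies ours, and we do not need $N>d_l$.
The constant obtained there, $e_0^{-1}e_1^2c_0^2(2\lambda+c_1^2)^2/(4\lambda)$, is at least four times ours and diverges as $\lambda\to0$.
For centered labels our first inequality reads $\cT_\lambda\ge\cS_l/(\kappa e_1)$, into which Theorem~\ref{thm:main} can be substituted.

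\paragraph{Training Dynamics}
Tangent profiles also give Theorem~3 of~\cite{cha} with its exact remainder.
Write $f_l(h)=\varphi(Wh)$, with $\varphi$ differentiable at each $Wh_k$, and let $\cL$ be a differentiable function of $F$.
Put $g=-\nabla_F\cL$, $K=H^\top H$, $R_k=(R_{k,i})_{i\le N}$ and $W^+=W-\gamma\nabla_W\cL$.

\begin{proposition}
\label{prop:training}
If $m=1$ or $\sum_iy_i=0$, then
\[
\|W^+HY\|^2-\cS_l
=2\gamma(F^\top Y)(Y^\top Kg)
-2\gamma\sum_kg_k(KY)_k\langle R_k,Y\rangle
+\gamma^2\|(\nabla_W\cL)HY\|^2.
\]
\end{proposition}

The first term is the formula of~\cite{cha}.
The other two are the Taylor and step-size errors absorbed there.

\section{Related Work \& Discussion}
\label{sec:related}

\paragraph{Related Work}
The closest work is~\cite{cha}, which contains the only earlier proof of \eqref{eq:original} that we know.
Besides the statement, we take three ideas from it: the Taylor--Euler approximation underlying \eqref{eq:profile}, the comparison of the surrogate with $\|WH\|_F^2$, and the summation of gradient jumps over adjacent regions.
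Our contribution is the shorter route through \eqref{eq:key} and \eqref{eq:euler}, together with the explicit errors and smaller constants.

The tools are classical.
Estimating a linear direction by the mean gradient is the method of average derivatives~\cite{hardle}.
Euler's identity for bias-free ReLU networks is familiar from gradient attribution; see, for example, \cite{srinivas}.
The ratio in \eqref{eq:idea} is a trace-normalized form of kernel-target alignment~\cite{cristianini}.
The predictor $H^\top HY$ behind Proposition~\ref{prop:ridge} is of the kind used to derive accurate predictors from high alignment in~\cite{cristianini} and~\cite[Section~4.2]{cortes}.

\paragraph{Role of the Ansatz}
The NFA is a hypothesis both here and in~\cite{cha}.
Tansley et al.~\cite{tansley} prove a version with a depth-dependent exponent for linear networks and give nonlinear counterexamples.
Boix-Adsera et al.~\cite{fact} derive an alternative relation from first-order optimality.
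Theorem~\ref{thm:main} requires only the two scalar inequalities \eqref{eq:nfa}, which can be checked on a trained network even when the matrix relation fails.

\appendix

\section{Limitations}
\label{app:limits}

\paragraph{On the Linearization Error}
As in~\cite{cha}, the quantity shown to increase with depth is the leading-order lower bound.
Neither result says that $\cS_l$ itself is monotone, or that training makes the Taylor errors small.
In fact \eqref{eq:original} is false if $\gtrsim$ is read as an inequality up to a positive constant.

For any $m\ge1$, take $L=1$, $\sigma(t)=|t|^m$, $W_0=I_2$ and $w=(1,-1)^\top$.
Use the eight inputs $(\pm2,\pm1)$ and $(\pm1,\pm2)$, labeled by the network.
The labels are $\pm(2^m-1)$ and sum to zero, and $\|W_0H_0\|_F^2=40$.
By symmetry,
\[
\E[v_kv_k^\top]=\tfrac12m^2(4^{m-1}+1)I_2,
\]
so the NFA holds exactly.
But $x$ and $-x$ have the same label, so $H_0Y=0$ and $\cS_0=0$.
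Here $\tau_0=1$, and Theorem~\ref{thm:main} holds with equality.
Any exact version of \eqref{eq:original} must therefore account for the linearization error.

\paragraph{On Counting Regions}
The proof in~\cite{cha} takes the number of linear regions of $f_l$ to decrease with $l$.
This can fail for a particular network.
Take the ReLU activation, inputs $\pm1$ with labels $\pm2$, and
\[
W_0=\begin{pmatrix}1\\-1\end{pmatrix},
\qquad
W_1=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},
\qquad
w=\begin{pmatrix}1\\-1\end{pmatrix}.
\]
Then $f_0(x)=2x$ interpolates and has one region, whereas $f_1(s,t)=\sigma(2s-t)-\sigma(2t-s)$ has four.
The NFA is exact at both layers: it relates positive scalars at layer $0$, and at layer $1$ the two gradients are the rows of $W_1$ up to sign.

The inequality of Theorem~\ref{thm:main} holds with the exact counts in all cases, and its denominator is monotone whenever they are.
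Otherwise one can use the sign-pattern bound, or let $M_l$ be the largest region count among $f_l,\dots,f_{L-1}$, which is nonincreasing.

\section{Proofs}
\label{app:proofs}

\subsection{Proof for Proposition~\ref{prop:probe}}

\begin{proof}
Since $(p-1)\E y_k=0$, averaging \eqref{eq:profile} gives $Y-H^\top\E v_k=\E\varepsilon_k$.
Least squares does at least as well as the coefficient vector $\E v_k$, so
\[
e_0(1-\cT_0)\le\|\E\varepsilon_k\|^2\le\E\|\varepsilon_k\|^2=\rho_l^2e_1.
\]
If $m=1$ and $F=Y$, then $\varepsilon_k=F-a_k$, and \eqref{eq:euler} gives $\|\varepsilon_k\|^2\le N(M_l-1)^2B^2\delta^2$.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:ridge}}

\begin{proof}
Let $u=HY$ and $t=1/(c_1^2+\lambda)$.
Comparing the ridge objective at $\beta_\lambda$ and at $tu$ gives
\begin{align*}
e_0(1-\cT_\lambda)
&\le\|Y-tH^\top u\|^2+\lambda t^2\|u\|^2\\
&\le e_1-2t\|u\|^2+t^2(c_1^2+\lambda)\|u\|^2
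=e_1-t\|u\|^2.
\end{align*}
The first inequality of the proposition follows from $\cS_l\le c_0^2\|u\|^2$.
The second is the AM--GM inequality $e_1\le\cS_l/\kappa+\kappa e_1^2/(4\cS_l)$.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:training}}

\begin{proof}
The chain rule gives $\nabla_W\cL=-\sum_kg_k\nabla\varphi(Wh_k)h_k^\top$ and $v_k=W^\top\nabla\varphi(Wh_k)$.
Hence $W^\top\nabla_W\cL=-\sum_kg_kv_kh_k^\top$, which is the Feature Learning Equation of~\cite{cha}.
Expanding the square,
\[
\|W^+HY\|^2-\cS_l=2\gamma\sum_kg_k\langle a_k,Y\rangle(KY)_k+\gamma^2\|(\nabla_W\cL)HY\|^2.
\]
By Euler's identity, $a_k=F+(p-1)F_k\one-R_k$.
Since $(p-1)\langle\one,Y\rangle=0$, we have $\langle a_k,Y\rangle=F^\top Y-\langle R_k,Y\rangle$, and substituting this proves the claim.
\end{proof}

\end{document}
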